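# An Exponential Lower Bound for the Projected Quasi-Newton Approach to Nonnegative Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected quasi-Newton method of Kim, Sra and Dhillon treats nonnegative least squares by scaling the free part of the gradient with a principal submatrix of the inverse BFGS matrix. We show that, in exact arithmetic and started from the identity matrix, it can need exponentially many iterations to reach a fixed accuracy. Our instances are consistent systems with three orthonormal rows and $n$ unknowns. The norm of the right-hand side and the initial distance to a solution are at most one, so plain gradient projection reaches objective value $\epsilon$ within $\lceil 1/(2\epsilon)\rceil$ iterations. With its own Armijo rule, the quasi-Newton method needs $e^{\Omega(n)}$ iterations for a small constant $\epsilon$. With exact minimization along the projection arc, or with Bertsekas' Armijo rule, it needs $\epsilon^{-\Omega(n)}$ iterations for every sufficiently small $\epsilon$. Both Armijo rules start from the unit step, and the instance depends on the rule. The bounds persist under an active-set tolerance of at most $\epsilon$, and for ill-conditioned matrices of full column rank with $n+3$ rows.

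## 1 Introduction

Fitting a linear model whose coefficients cannot be negative leads to the nonnegative least squares (NNLS) problem

$$\text{minimize}\quad f(x)=\tfrac12\|Ax-b\|^2\qquad\text{subject to}\quad x\in\mathbb R^n_+. \tag{1.1}$$

The simplest iterative method for (1.1) is gradient projection, $x^{k+1}=\mathcal P(x^k-\nabla f(x^k))$. When $\|A\|\le1$, it satisfies

$$f(x^k)-f(x^*)\le \frac{\|x^0-x^*\|^2}{2k} \tag{1.2}$$

for every solution $x^*$ [1, Theorem 3.1]. This bound involves neither the dimension nor the condition number.

Kim, Sra and Dhillon [5] proposed to accelerate the iteration by BFGS scaling, and reported large gains over active-set codes. They state a convergence theorem for matrices of full rank, remark that it extends to rank-deficient matrices, and describe the method as superlinearly convergent. They give no bound on the number of iterations.

One may ask whether their convergence statement can be improved to a guarantee like (1.2), perhaps with a polynomial loss in the dimension and the accuracy. We prove that it cannot.

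### 1.1 Previous approaches

The relevant work falls into three groups.

The first concerns scaled projection methods. Bertsekas [2] proved convergence of a general scheme that fixes variables within a tolerance of their bounds and uses a modified Armijo test. He assumes uniform bounds on the eigenvalues of the scaling matrices. The method of [5] drops the tolerance and generates the matrices by BFGS. It was later developed for box-constrained convex problems [6, 13].

The second concerns unconstrained quasi-Newton methods. On smooth, uniformly convex functions, BFGS with standard line searches converges and corrects poor scaling matrices by itself [3, 11]. Powell [12] measured how long BFGS and DFP with unit steps take to recover from a bad initial matrix on a quadratic.

The third consists of counterexamples. BFGS can fail on nonconvex functions [4, 9] and on nonsmooth convex functions [14]. DFP with Wolfe steps can fail on uniformly convex functions [8]. The Q-order of BFGS with exact searches can equal one [7]. All of these examples are nonquadratic.

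We borrow the usual strategy for such examples, which is to prescribe the iterates first and fit the objective afterwards. Choosing the data in response to the algorithm is the resisting-oracle idea of Nemirovski and Yudin [10]. We know of no earlier exponential lower bound at fixed accuracy for a BFGS method on normalized least squares problems.

### 1.2 Contributions

Call an instance $(A,b,x^0)$ *normalized* if $\|A\|\le1$, $\|b\|\le1$, $x^0\in[0,1]^n$, and $Ax^*=b$ for some $x^*\ge0$ with $\|x^*-x^0\|\le1$.

Our main contribution (Theorem 1) is a family of normalized instances on which the method of [5], with its Armijo rule and unit first trial step, needs $e^{\Omega(n)}$ iterations to reach a small constant accuracy. The matrix $A$ has three orthonormal rows. The initial scaling $S^0=I$ is therefore ideal: without the constraints, the first step would solve the problem. All of the ill-conditioning of $S^k$ is created by the updates.

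We also show that the natural remedies do not help. With Bertsekas' Armijo test or with exact minimization along the projection arc, the bound becomes $\epsilon^{-\Omega(n)}$ for small $\epsilon$. It is unaffected by an active-set tolerance of at most $\epsilon$. It also holds for matrices of full column rank, when their condition number is unrestricted (Corollary 1).

### 1.3 Summary

Section 2.1 states the method and explains the idea of the construction. Section 2.2 reduces the iteration to a recursion on $2\times2$ matrices. Section 2.3 proves the lower bound, and Section 2.4 compares it with guarantees for related methods. Section 3 discusses its limits.

**Notation.** Norms are Euclidean or spectral, and $\mathcal P$ is the projection onto $\mathbb R^n_+$. A superscript $+$ marks a quantity after one step. The construction has a small parameter $\theta$ and $N\ge2$ stages. Asymptotic notation refers to $\theta\to0$, uniformly in $N$, in the stage, and in auxiliary parameters. Implied constants depend only on the line search and its parameters. We write $a\simeq a'$ for $a=(1+o(1))a'$, and $a\asymp a'$ when $a/a'$ lies between two positive constants. The symbol $O^*$ hides a fixed power of $1/\theta$.

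## 2 Algorithms and Theory

### 2.1 Overview of the method and the construction

The method starts from $x^0\ge0$ and $S^0=I$. At an iterate $x$ with gradient $g$, it proceeds as follows.

1. Form the fixed set $I^k=\{i: x_i\le\delta_k,\ g_i>0\}$ and its complement $F$, the free set.
2. Put $d_F=-S_{FF}\,g_F$, and take $d_i\le0$ on the fixed set.
3. Choose $\beta$, and move to $x^+=x(\beta):=\mathcal P(x+\beta d)$.
4. With $u=x^+-x$ and $w=A^TAu$, update

$$S^+=S+\Big(1+\frac{w^TSw}{u^Tw}\Big)\frac{uu^T}{u^Tw}-\frac{Swu^T+uw^TS}{u^Tw}. \tag{2.1}$$

In [5], $\delta_k=0$ and $d_i=0$ on the fixed set. In [2], $\delta_k$ may be positive and the fixed variables take a scaled gradient step. In our examples every fixed variable equals zero, so its $d_i$ is irrelevant.

We consider three rules for Step 3, with parameters $s\in(0,1)$ and $\tau\in(0,\frac12)$.

- **EX** chooses a global minimizer of $f(x(\beta))$ over $\beta\ge0$.
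- **APA**, the Armijo rule of [5], chooses the largest $\beta\in\{1,s,s^2,\dots\}$ with $f(x)-f(x(\beta))\ge\tau g^T(x-x(\beta))$.
- **BA**, the Armijo rule of [2], does the same with right-hand side $\tau\big[\beta g_F^TS_{FF}g_F+\sum_{i\in I^k}g_i(x_i-x_i(\beta))\big]$.

The run that we construct has three parts. A short opening creates a direction in which some variables with positive gradient increase.

Next come $N$ stages. In each, one variable reaches zero, the rest of the direction becomes an ascent direction, and the search stops after very little progress. The next direction is essentially the reverse of this remainder. Its curvature is much smaller, so BFGS enlarges the scaling matrix. Meanwhile one variable, which could reduce $f$ substantially, is kept almost still by a cancellation.

The last stage fixes one of two variables that have been moving together without affecting the third equation. The other inherits an exponentially large scaling, and the method zigzags for exponentially many iterations.

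### 2.2 Construction details

#### 2.2.1 Gradient Scaling

**Lemma 1 (Update).** *Suppose $ASA^T=I$ and $Au\ne0$. Put $W=SA^T$, $v=Au/\|Au\|$, $p=u/\|Au\|$ and $q=p-Wv$. Then*

$$S^+=S+pq^T+qp^T,\qquad W^+=W+qv^T,\qquad AS^+A^T=I.$$

*Proof.* We have $w^TSw=u^Tw=\|Au\|^2$ and $Sw=WAu$. Substitution in (2.1) gives the first identity. The other two follow from $Ap=v$ and $Aq=0$. ∎

From now on $A$ has three orthonormal rows, so Lemma 1 applies throughout. Let $\hat A$ consist of the first two rows, and let $\psi^T$ be the third. The subscript $F$ selects columns of $A$ and $\hat A$, and rows of $W$.

A *removal step* is a step from a free set $F$ containing the support of $\psi$, in which exactly one free variable $i$ reaches zero and $F^+=F\setminus\{i\}$. This variable moves by $\kappa\beta d_i$ for some $\kappa\in(0,1]$. We call the variables in $F^+$ the *survivors*.

**Lemma 2 (Reduction).** *Suppose that the third entry of $Ax^0-b$ is zero and all steps so far are removal steps. Then the residual has the form $(r,0)$ with $r\in\mathbb R^2$. There are $2\times2$ matrices $Y$ and $M$, initially $0$ and $I$, such that*

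$$S_{FF}=I+\hat A_F^TY\hat A_F,\qquad W_F=[\hat A_F^TM,\ \psi_F],\qquad Y\succeq MM^T-I. \tag{2.2}$$

*With $G=\hat A_F\hat A_F^T$, the direction is*

$$d_F=-\hat A_F^Tm,\qquad m=r+YGr. \tag{2.3}$$

*A removal step whose removed variable has column $(a,c)^T$ in $\hat A$ acts by*

$$\begin{gathered}
G^+=G-(a,c)^T(a,c),\qquad z=\beta\big(\kappa Gm+(1-\kappa)G^+m\big),\qquad r^+=r-z,\\
v=z/\|z\|,\qquad \mu=\beta m/\|z\|,\qquad \Delta=\mu-Mv,\\
M^+=M+\Delta v^T,\qquad Y^+=Y+\mu\Delta^T+\Delta\mu^T.
\end{gathered} \tag{2.4}$$

*We assume here that $z\neq0$, and that $\kappa=1$ if $\psi_i\ne0$.*

*Proof.* We use induction. Formula (2.3) follows from (2.2) and $g_F=\hat A_F^Tr$. Since $\hat A_F\psi_F=\hat A\psi=0$, the step does not change the third residual, and $Au=-(z,0)$.

Apply Lemma 1 to $-u$, which gives the same update as $u$. On the survivors, $p=\hat A^T\mu$ and $q=\hat A^T\Delta$. This proves the two identities in (2.2), together with (2.4). Finally, (2.4) gives

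$$Y^+-M^+(M^+)^T=Y-MM^T+\Delta\Delta^T,$$

which preserves the inequality in (2.2). ∎

We call $(r,G,Y,M)$ a *state*, and write

$$G=\begin{pmatrix}\eta&B\\B&C\end{pmatrix}.$$

The free columns enter the recursion only through $G$, so each column can be chosen at the moment of its removal. Given targets $B^+$ and $C^+<C$, we take

$$c=\pm\sqrt{C-C^+},\qquad a=(B-B^+)/c,\qquad \eta^+=\eta-a^2. \tag{2.5}$$

#### 2.2.2 Line Search

Both Armijo rules reject a point at which $f$ is larger than $f(x)$. For APA this follows from the convexity inequality $f(x)-f(x(\beta))\le g^T(x-x(\beta))$.

A removal step decreases $f$ by $r^Tz-\frac12\|z\|^2$. If $\kappa=1$ and $\|z\|^2\le r^Tz$, it therefore passes both tests strictly. The next lemma controls longer trial steps.

**Lemma 3 (Longer steps).** *Consider a removal step, and let $\beta'\ge\beta$. If all survivors have positive gradient at $x$, then*

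$$f(x)-f(x(\beta'))\le r^Tz+(\beta'-\beta)\,r^TG^+m. \tag{2.6}$$

*If all survivors have positive gradient at $x^+$, then*

$$f(x(\beta'))\ge f(x^+)-(\beta'-\beta)(r^+)^TG^+m+\tfrac12\|A(x(\beta')-x^+)\|^2. \tag{2.7}$$

*In the second case, EX selects $\beta$ whenever $\kappa=1$, $(r^+)^Tz>0$ and $(r^+)^TG^+m<0$.*

*Proof.* The vector $x(\beta')-x^+$ vanishes off $F^+$, and on $F^+$ it is at least $(\beta'-\beta)d$ componentwise. Insert this into the convexity inequality at $x$ to get (2.6), and into the exact expansion of $f$ at $x^+$ to get (2.7).

If $\kappa=1$, the arc is straight up to $\beta$, and $(r^+)^Tz>0$ says that $f$ is still decreasing there. The last claim then follows from (2.7). ∎

#### 2.2.3 Parameters

The parameters depend on the rule. For EX we set $s=1/2$. We write $h=(Gm)_1$.

| Rule | $\alpha$ | $\lambda$ | $\ell$ | $E$ | $\gamma$ in stage $j$ |
|---|---|---|---|---|---|
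| EX | $1/\theta$ | $\theta^{-1/4}$ | $\theta^{1/2}$ | $1$ | $1$ |
| BA | $1/\theta$ | $\theta^{-1/4}$ | $\theta^3$ | $\theta^{-12}$ | a constant in $(\tau,\min\{1,\tau/s\})$ |
| APA | $(1-s)/2$ | $1+\alpha/2$ | $\theta^3$ | $\theta^{-12}$ | $\ell_j/(\beta_jh)$ |

Put

$$\sigma_j=\theta^3\lambda^{-j},\qquad \ell_j=\ell\lambda^{-j},\qquad \omega_j=\theta^{13}2^{-j}.$$

Let $\beta_j$ be the largest integer power of $s$ not exceeding $\alpha\ell_j/\theta$. For the Armijo rules, $\beta_j<1$.

Let $\alpha_0$ be the value of $M_{11}$ after the opening, which will be $O(\alpha)$. Put $\alpha_j=\alpha+2^{-j}(\alpha_0-\alpha)$, so that $2\alpha_j-\alpha_{j-1}=\alpha$.

A state is *regular for stage $j$, with scale $\nu$*, if the following hold.

- **(R1)** $r_1\simeq1$, $r_2\simeq E$, $\eta\simeq\theta^4$, and $|\nu|\ge\theta^{-21-3(j-1)/4}$.
- **(R2)** $Y_{22}\simeq2\nu^2$, $Y_{12}\simeq\alpha\nu$, and $Y_{11}=O(\alpha^2)$.
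- **(R3)** $M_{11}=\alpha_{j-1}+O(\alpha\omega_j)$, $M_{12}=O(\alpha)$, and the second row of $M$ has norm at most $2|\nu|$.
- **(R4)** $B=-\xi/(\alpha\nu)$ for some $\xi\in[\frac12,2]$, and $C=B^2/\sigma_j^2$.

In a regular state,

$$C/|B|=|B|/\sigma_j^2=O\big(\theta^{29/2+(j-1)/4}\big)\le\omega_j. \tag{2.8}$$

Hence $Gr\simeq(\eta,B)$ componentwise. Since $\alpha^2\eta=O(\theta^2)$, formula (2.3) gives

$$m_1=1-\xi+o(1),\qquad m_2\simeq2\nu^2B,\qquad h\simeq Bm_2\asymp\alpha^{-2},\qquad (Gm)_2=O(\omega_jh). \tag{2.9}$$

For all three rules it follows that $\gamma\le1$, $\gamma\asymp\alpha\theta$ and $\beta_j\gamma h\asymp\ell_j$.

A regular state is *balanced* if

$$m_1=\alpha_j\gamma h. \tag{2.10}$$

This is the cancellation mentioned in Section 2.1. Its right-hand side is $O(\theta)$, so (2.9) has two consequences. A balanced state has $\xi\simeq1$. Also, by the intermediate value theorem, *every continuous family of regular states indexed by $\xi\in[\frac12,2]$ contains a balanced state.*

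### 2.3 The Lower Bound

We first construct a *plan*: a sequence of states related by (2.3) and (2.4), in which each removed column satisfies $am_1+cm_2>0$. Lemma 4 supplies the opening, Lemma 5 supplies stages $1,\dots,N-1$, and Lemma 6 supplies stage $N$. Lemma 7 turns the plan into an instance and shows that the algorithm follows it. Lemma 8 analyzes the zigzag. Until the proof of Theorem 1, we take $\delta_k=0$.

**Lemma 4 (Opening).** *There is a plan from $Y=0$, $M=I$ to a balanced state for stage 1 with scale $\nu=\theta^{-21}$. It has one step for EX and two for the Armijo rules, all with $\kappa=1$.*

*Proof.* Put $\mu_0=(\alpha/2+1/8,\ \nu)$. Let $v_0=(-\frac35,\frac45)$ for EX and $v_0=(0,1)$ otherwise. Let $G_0$ be the symmetric matrix with upper left entry $\theta^4$ and $G_0\mu_0=v_0$. Its other entries satisfy $\nu(B,C)=v_0+o(1)$. The last opening step will have $G=G_0$ and $m=\zeta\mu_0$ with $\zeta>0$, so that $v=v_0$ and $\mu=\mu_0$.

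*Rule EX.* Choose $L\simeq5/3$ so that $r^0=(1,1)+Lv_0$ is a positive multiple $\zeta\mu_0$ of $\mu_0$. Then $m=r^0$, and $\beta=L/\zeta$ leads to the residual $(1,1)$. Here $\Delta=\mu_0-v_0$. Since $\alpha=1/\theta$, the update (2.4) gives (R2) and (R3).

*Armijo rules.* Put $e=(-1,1)$ and $\bar r=(y,E)$, with $y\in[-\frac12,0]$ to be chosen. Start from

$$r^0=\bar r+e,\qquad G=G_0+\frac{tt^T}{t^Tr^0},\qquad t=2e-G_0r^0.$$

Here $t=2e+o(1)$ and $t^Tr^0\simeq2E$. Take $\beta=1$ and remove the column $t/\sqrt{t^Tr^0}$. Since $Gr^0=2e$, the new state is

$$r=\bar r-e,\qquad G=G_0,\qquad Y=\tfrac14(\bar r\bar r^T-ee^T),\qquad M=I+\tfrac14re^T.$$

We have $\bar r^TG_0r\simeq E^2/\nu=\theta^{-3}$ and $e^TG_0r=o(1)$. Therefore

$$m_1=1+o(1)+\tfrac14y\theta^{-3}(1+o(1)),\qquad m_2\simeq\tfrac14\theta^{-15}.$$

By continuity, some $y=O(\theta^3)$ gives $m=\zeta\mu_0$, with $\zeta\simeq\theta^6/4$.

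Take $\beta=1$ again. Now $z=\zeta v_0$ and $Mv_0=(\frac14+o(1),O(E))$. Thus $\Delta_1=\alpha/2-1/8+o(1)$ and $\Delta_2\simeq\nu$, and (2.4) gives (R2) and (R3).

*The last removal.* In either case, choose $B^+,C^+$ by (R4) for stage 1, and use (2.5) with $c>0$. Then $c\asymp\nu^{-1/2}$ and $a/c=O(1)$. For EX, more precisely, $a/c\simeq-3/4$. It follows that $am_1+cm_2>0$ and that (R1) holds. We obtain a continuous family of regular states and select a balanced one. ∎

**Lemma 5 (Growth).** *From a balanced state for stage $j$ with scale $\nu$, a planned step with $\beta=\beta_j$ leads to a balanced state for stage $j+1$, whose scale satisfies $-\nu^+/\nu\asymp1/\theta$. The step satisfies*

$$z_1=\beta_j\gamma h,\quad z_2=O(\omega_jz_1),\quad (G^+m)_1\simeq-\frac{\gamma h}{\alpha},\quad (G^+m)_2=O\Big(\frac{\omega_j\gamma h}{\alpha}\Big). \tag{2.11}$$

*The removed column has $a\simeq\sigma_j$ and $c\simeq B/\sigma_j$. Its variable decreases by*

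$$\kappa\beta_j(am_1+cm_2)\simeq(1+1/\alpha)\,z_1/\sigma_j. \tag{2.12}$$

*Proof.* Put $\nu^+=m_2/(\gamma h)$. By (2.10),

$$m=\gamma h\,(\alpha_j,\nu^+).$$

By (2.9), $\nu^+\simeq1/(\gamma B)$, so $-\nu^+/\nu\asymp\alpha/\gamma\asymp1/\theta$.

For $\xi^+\in[\frac12,2]$, define $B^+,C^+$ by (R4) for stage $j+1$. Then $B^+/B=O(\theta)$ and $C^+/C=O(\theta^2\lambda^2)=o(1)$. Using (2.5), with $c$ of the same sign as $B$, we obtain the stated column. Moreover,

$$(G^+m)_1=-\gamma h\varrho,\qquad \varrho:=\xi^+/\alpha-\eta^+\alpha_j\simeq\xi^+/\alpha.$$

By (2.8) for stage $j+1$,

$$(G^+m)_2=\gamma h(B^+\alpha_j+C^+\nu^+)=O(\omega_j\gamma h/\alpha).$$

Take

$$\kappa=\frac{\gamma(1+\varrho)}{1+\gamma\varrho}\in(0,1].$$

Then $z_1=\beta_j\gamma h$. Since $\kappa=O(\gamma)$, we also have $z_2=O(\omega_jz_1)$. Furthermore,

$$a\,\kappa\beta_j(am_1+cm_2)=\kappa\beta_j\big((G-G^+)m\big)_1=(1+\varrho)z_1>0.$$

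We now check the update. We have $v=(1,0)+O(\omega_j)$ and $\mu=v_1(\alpha_j,\nu^+)$. By (R3),

$$\Delta_1=\alpha_j-\alpha_{j-1}+O(\alpha\omega_j),\qquad \Delta_2=(1+O(\theta))\nu^+.$$

Consequently,

$$Y_{22}^+=(2+O(\theta))(\nu^+)^2,\qquad Y_{12}^+=\big(2\alpha_j-\alpha_{j-1}+O(\alpha\theta)\big)\nu^+\simeq\alpha\nu^+.$$

The second row of $M^+$ has norm $(1+O(\theta))|\nu^+|$. The identity $M^+v=\mu$ gives $M^+_{11}=\alpha_j-M^+_{12}v_2/v_1$. These estimates are renewed at each stage, so their errors do not accumulate.

The remaining quantities change as follows:

$$\begin{aligned}
\|r^+-r\|&=O(\ell_j), & |\eta^+-\eta|&=O(\sigma_j^2),\\
|M_{12}^+-M_{12}|&=O(\alpha\omega_j), & |Y_{11}^+-Y_{11}|&=O(\alpha^22^{-j}).
\end{aligned}$$

Summed over any number of stages, these changes are $O(\ell)$, $O(\theta^6)$, $o(\alpha)$ and $O(\alpha^2)$. Hence the new state is regular, uniformly in $j$.

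It depends continuously on $\xi^+$, so we can make it balanced. Then $\xi^+\simeq1$, which gives (2.11) and (2.12). ∎

In stage $N$ we specify the four columns of $A$ that are still free. For $\phi>0$ with $\phi^2\in[\theta,2\theta/s]$, put $\chi=(1+\phi^2)^{-1/2}$. Define $a>0$ and $c$ by

$$(1+5\phi^2)c^2=C,\qquad (1-3\phi^2)ac=B.$$

Again $a\simeq\sigma_N$ and $c\simeq B/\sigma_N$. The columns are

$$\underbrace{\begin{pmatrix}a\\c\\\phi\chi\end{pmatrix}}_{\text{trigger}}\qquad
\underbrace{\begin{pmatrix}\phi a\\\phi c\\-\chi\end{pmatrix}}_{\text{partner}}\qquad
\underbrace{\begin{pmatrix}2\phi a\\-2\phi c\\0\end{pmatrix}}_{\text{counterweight}}\qquad
\underbrace{\begin{pmatrix}\sqrt{\eta-(1+5\phi^2)a^2}\\0\\0\end{pmatrix}}_{\text{slow variable}}. \tag{2.13}$$

Their first two rows have Gram matrix $G$. All other columns of $A$ will have third entry zero, so the third row is a unit vector orthogonal to the first two. Stage $N$ removes the trigger, with $\beta=\beta_N$ and $\kappa=1$.

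**Lemma 6 (Last stage).** *In stage $N$, $(r^+)^TG^+m<0$. After it, let $F$ be the set of three survivors and let $r\in\mathbb R^3$ be the full residual. Put $T=A_FS_{FF}A_F^T$ and $D=\sqrt{T_{33}}$. Then*

$$D\asymp\phi/\sigma_N,\qquad |(Tr)_3|\asymp\theta D,\qquad r^TTr=O(\theta^2),\qquad \min_{r_3}r^TTr\ge\theta^4/2.$$

*Also $T_{11},T_{22}=O(1)$, $\|S_{FF}\|=O(D^2)$ and $\|W_F\|=O(D)$. We can choose $\phi$ so that $D^2$ is an odd power of $\sqrt s$.*

*Proof.* The survivors have $\eta^+\simeq\theta^4$, $B^+\simeq-3\phi^2B$ and $C^+=O(\omega_N|B^+|)$. Since $z_1=\beta_Nh=o(1)$ and $z_2=O(\omega_Nz_1)$, we still have $r^+\simeq(1,E)$. As $m_1=O(\theta)$,

$$(r^+)^TG^+m\simeq B^+m_2\simeq-3\phi^2h<0.$$

The step has $\mu_1=O(\alpha)$ and $\mu_2\simeq1/B$, and the previous scale is $\nu=O(1/|B|)$. The rows of $M^+$ therefore have norms $O(\alpha)$ and $O(1/|B|)$, and

$$Y^+_{11}=O(\alpha^2),\qquad Y^+_{12}=O(\alpha/|B|),\qquad Y^+_{22}\asymp B^{-2}.$$

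The lower bound on $Y_{22}^+$ uses (2.2) and $M^+v=\mu$. It follows that

$$D^2=\chi^2\big(1+\phi^2(a,c)Y^+(a,c)^T\big)\simeq\phi^2Y_{22}^+C\asymp\phi^2/\sigma_N^2.$$

The product $Y^+_{22}C$ does not depend on $\phi$. Thus $D^2$ varies continuously by a factor exceeding $1/s$, and takes a value that is an odd power of $\sqrt s$. The bounds on $T_{11}$, $T_{22}$, $S_{FF}$ and $W_F$ follow by substitution in (2.2).

The vector $m^+=r^++Y^+G^+r^+$ satisfies $m_1^+=O(1)$ and $m_2^+\simeq Y^+_{22}B^+$, so $|m_2^+|\asymp\theta/|B|$. Hence

$$|(Tr)_3|=\phi\chi|am_1^++cm_2^+|\asymp\theta D,\qquad r^TTr=(G^+r^+)^Tm^+=O(\theta^2).$$

Finally, $Y^+\succeq-I$ and $\|G^+\|=o(1)$ give $S_{FF}\succeq(1-o(1))I$. Whatever the value of $r_3$, the slow variable has gradient $(1+o(1))\theta^2$. This proves the bound on the minimum. ∎

We now complete the instance. The initial matrix $G$ of the plan has norm $o(1)$. Add to $\hat A$ the two columns

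$$(I-G)^{1/2}(-\tfrac35,\tfrac45)^T,\qquad (I-G)^{1/2}(\tfrac45,\tfrac35)^T, \tag{2.14}$$

whose variables start at zero. With the removed columns and (2.13), they give $AA^T=I$. The dimension is $n=N+6$ for EX and $n=N+7$ otherwise.

The plan determines the displacement of every variable in every step. Choose $x^0$ so that each removed variable ends at zero and the three final survivors end at $Z=\theta^{-K_1}$. Here $K_1$ is a large constant, on which the plan does not depend. Put $b=Ax^0-(r^0,0)$.

**Lemma 7 (Realization).** *The algorithm follows the plan. At each planned iterate, every free variable lies between a positive constant and $O^*(1)$. Moreover, $\|b\|=O^*(1)$, and $Ax^*=b$ for some $x^*\ge0$ with $\|x^*-x^0\|=O^*(1)$.*

*Proof. Positions.* Put $X=\ell/\theta^3\ge1$, and let $\nu_j$ be the scale in stage $j$. Consider the variable removed in stage $j$, with column $(a,c)$.

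In an earlier stage $i$, it moves by $z_1|a\alpha_i+c\nu_{i+1}|$, where $z_1\asymp\ell_i$. The terms containing $a$ contribute $o(X)$ in total. Since $|c|\simeq1/(\alpha|\nu_j|\sigma_j)$, the term containing $c$ is at most

$$O(X\lambda/\alpha)\cdot\big(O(\theta\lambda)\big)^{j-i-1}.$$

The stages $i\le j-2$ therefore contribute $o(X)$. So does the opening: its last step contributes $\|z\|\,O(1/(\alpha\sigma_1))=o(X)$, and the first Armijo step contributes $O(a)$.

For EX and BA, $\lambda/\alpha=o(1)$, so stage $j-1$ also contributes $o(X)$. For APA it contributes $(1+o(1))(1/\alpha+\frac12)X$.

Compare these amounts with the value of the variable just before its removal. For $j<N$, (2.12) shows that this value is of order $X$, and for APA it equals $(1+o(1))(1/\alpha+1)X$. For the trigger it is $(1+o(1))\beta_Nh/\sigma_N\asymp X/\gamma$. In every case, the variable stays above a constant multiple of $X$ until it is removed.

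The variables removed in the opening decrease in each step they take. Their last displacements are at least one and are $O^*(1)$. The final survivors move by $O^*(1)$ in total, so they stay above one when $K_1$ is large.

*Fixed sets.* At every planned iterate, the direction of $r$ is within $o(1)$ of that of $(0,1)$ or $(1,1)$. The variables (2.14) thus have positive gradient.

The columns removed in the opening have $c>0$. They satisfy $a/c\simeq-3/4$ when $E=1$, and $a/c=O(1)$ when $E=\theta^{-12}$. Their gradients are therefore positive after removal.

All other columns have $a>0$ and $E|c|=o(a)$, by (2.8). Their gradients are positive from the end of the opening through the end of the plan. Hence the fixed sets are the planned ones, and Lemma 3 is available.

*Rule EX.* All steps have $\kappa=1$. In the opening, $(r^+)^Tz=L/5>0$ and $(r^+)^TG^+m\simeq\zeta B^+\nu_1<0$. In the stages, $(r^+)^Tz\simeq z_1>0$, while $(r^+)^TG^+m<0$ by (2.11) and Lemma 6. Lemma 3 gives the planned steps.

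*Armijo rules.* In the opening, $\|z\|^2\le r^Tz$, so the first trial $\beta=1$ is accepted.

In a stage $j<N$, the decrease is $(1+o(1))z_1$. We also have $r^Tz\simeq z_1=\beta_j\gamma h$ and $g_F^TS_{FF}g_F=r^TGm\simeq h$. Thus APA accepts $\beta_j$, and BA accepts it because $\gamma>\tau$. For $\beta'\ge\beta_j/s$, equations (2.6) and (2.11) bound the decrease by

$$z_1\Big[1+o(1)-\Big(\frac{\beta'}{\beta_j}-1\Big)\frac{1+o(1)}{\alpha}\Big].$$

For APA this is negative, since $(1/s-1)/\alpha=2/s$. For BA it is below the required decrease, since $\gamma<\tau/s$.

In stage $N$, $\beta_N$ is accepted because $\|z\|^2\le r^Tz$. The decrease is $O(\theta^2)$. At any $\beta'\ge\beta_N/s$, the trigger stays at zero while the partner moves further by $\Omega(\sqrt\theta)$. The last term of (2.7) is then $\Omega(\theta)$, so $f(x(\beta'))>f(x)$ and the trial is rejected.

*A solution.* The variable removed in stage 1 has $c<0$ and $1/|c|=O^*(1)$. Starting from $x^0$, increase it by $r_2^0/|c|$ to cancel the second residual. Then cancel the first residual by changing the slow variable. Both changes are $O^*(1)$, independently of $Z$, so the resulting point is nonnegative when $K_1$ is large.

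Finally, the column norms of $A$ have sum $O(1)$, which gives $\|b\|=O^*(1)$. ∎

**Lemma 8 (Zigzag).** *For suitable constants $K_1$ and $K_2$, during the $\lfloor\theta^{K_2}D\rfloor$ iterations after stage $N$, the fixed set is unchanged, the free variables stay within one of $Z$, and $r_1\simeq1$.*

*Proof.* Let $T=A_FS_{FF}A_F^T$ and the full residual $r$ vary with the iteration, and keep $D$ fixed. Put

$$J=\operatorname{diag}(1,1,1/D),\qquad \tilde T=JTJ,\qquad \rho=(Tr)_3/D,\qquad \pi=\tilde T_{33}\,r^TTr-\rho^2.$$

Note that $\pi=\tilde T_{33}\min_{r_3}r^TTr$ depends only on $\tilde T,r_1,r_2$. By Lemma 6, initially

$$\tilde T=O(1),\qquad \tilde T_{33}=1,\qquad |\rho|\asymp\theta,\qquad \theta^4/2\le\pi=O(\theta^2).$$

We maintain the following hypotheses by induction.

- The entries of $\tilde T$, and $r_1,r_2$, have changed by at most $\theta^{40}$.
- $\theta^4\le|\rho|\le\theta^{1/2}$.
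- $\|S_{FF}\|\le D^2/\theta$ and $\|W_F\|\le D/\theta$.
- Each free variable has moved by at most one.

They imply that $\pi$ is within a factor $1+o(1)$ of its initial value and that $Dr_3=O(\theta^{1/2})$. The gradient of the trigger is $(1+o(1))a+\phi\chi r_3$. It is positive because $\phi/D\asymp a$. The other fixed variables also keep positive gradients.

*The step-size.* We have $Ad=-Tr$. The first two entries of $Tr$ are $O^*(1)$, and the third is $D\rho$. Only the partner contributes to the third entry, so its component of $d$ has magnitude at least $D|\rho|$. Also $\|d\|^2\le\|S_{FF}\|\,r^TTr=O^*(D^2)$.

At and beyond the first breakpoint of the arc, the partner has therefore moved by at least $(Z-1)/O^*(1)$. For large $K_1$, the third residual alone then forces $f(x(\beta))>f(x)+1$. So the search takes place on a straight line.

Put $\beta^*=r^TTr/\|Tr\|^2$. Rule EX chooses $\beta^*$. Each Armijo rule chooses a power of $s$ satisfying

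$$2s(1-\tau)\beta^*\le\beta\le2(1-\tau)\beta^*. \tag{2.15}$$

Moreover,

$$\beta^*T_{33}=1+\pi/\rho^2+O^*(D^{-2}). \tag{2.16}$$

In particular, $\beta=O^*(D^{-2})$. In one iteration, $r_1$ and $r_2$ change by $O^*(D^{-2})$, and $\|u\|=O^*(1/D)$.

*The update.* In Lemma 1 we now have $p=O^*(1)$ and $v=\pm(0,0,1)+O^*(1/D)$. Put $R=I-A_FW_F$. Since the step is supported on $F$, that lemma gives

$$T^+=T+v(Rv)^T+(Rv)v^T,\qquad R^+=R(I-vv^T).$$

Thus $\|R\|$ remains $O(D)$. Initially, the third column of $R$ is $O(1)$ by (2.2). At later iterations, $R$ annihilates the preceding vector $v$. In both cases, $Rv=O^*(1)$.

It follows that $\tilde T$ changes by $O^*(1/D)$ in one iteration. Lemma 1 also shows that $S_{FF}$ changes by $O^*(D)$. Since $W^+=W(I-vv^T)+pv^T$, the norm of $W_F$ increases by at most $O^*(1)$.

For large $K_2$, these estimates preserve every hypothesis except the one on $\rho$ for $\theta^{K_2}D$ iterations. We may assume that $\theta^{K_2}D\ge1$.

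*The amplitude.* With $y=\beta T_{33}$, the estimates above give

$$\rho^+=(1-y)\rho+O^*(1/D).$$

For EX, (2.16) yields $\rho\rho^+=-\pi+O^*(1/D)$. Two steps therefore multiply $\rho$ by $1+O^*(1/D)$. Up to factors $1+o(1)$, the value of $|\rho|$ alternates between its initial value $|\rho_0|$ and $\pi/|\rho_0|$. Both lie between constant multiples of $\theta^3$ and $\theta$.

For the Armijo rules, $y\simeq\beta D^2$, and $\beta D^2$ is an odd power of $\sqrt s$. Hence $|1-y|\asymp\max\{1,y\}$. By (2.15) and (2.16),

$$|\rho^+|=\Omega\big(|\rho|+\pi/|\rho|\big)=\Omega(\sqrt\pi),$$

$$|\rho^+|\le\big(\max\{1-s,1-2\tau\}+o(1)\big)|\rho|+2\pi/|\rho|.$$

The lower bound $|\rho|=\Omega(\sqrt\pi)$ also holds initially, so the last term is always $O(\sqrt\pi)$. It follows that $|\rho|$ stays between constant multiples of $\theta^2$ and $\theta$. This closes the induction. ∎

We can now state the main result.

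**Theorem 1 (Exponential lower bound).** *Fix one of the rules EX, BA and APA, with $s\in(0,1)$ and $\tau\in(0,\frac12)$. There are constants $c_0,\epsilon_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let*

- *$\epsilon\in(0,\epsilon_0]$ and $K=\epsilon^{-c_0n}$, for EX and BA;*
- *$\epsilon=\epsilon_0$ and $K=e^{c_0n}$, for APA.*

*There is a normalized instance with $A\in\mathbb R^{3\times n}$ and $AA^T=I$ on which the method of Section 2.1, with any tolerances $\delta_k\in[0,\epsilon]$, satisfies*

$$f(x^k)-f(x^*)>\epsilon\qquad\text{for all }k\le K.$$

*Proof.* Use the construction above with $N=n-6$ or $N=n-7$. We have $D\ge\lambda^N$, and $f$ decreases along the run. By Lemmas 7 and 8, for every $k\le\theta^{K_2}\lambda^N$ we have $f(x^k)\ge1/4$. At these iterates, the fixed variables are zero and the free variables exceed a positive constant.

Multiplying $b$ and $x^0$ by a positive number multiplies all iterates by that number. It does not change the matrices or the step-sizes. By Lemma 7, a factor equal to a fixed power of $\theta$ makes the instance normalized, with strict upper bounds on $\|b\|$, $\|x^0\|_\infty$ and $\|x^*-x^0\|$.

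After this scaling, both $f(x^k)$ and the free variables exceed $\theta^{K_3}$, for some constant $K_3$. Tolerances of at most $\theta^{K_3}$ therefore leave the run unchanged.

For EX and BA, take $\theta=\epsilon^{1/K_3}$. Then $\theta^{K_2}\lambda^N=\epsilon^{-(N/4-K_2)/K_3}$. For APA, fix a small $\theta$ and put $\epsilon_0=\theta^{K_3}$. In this case $\lambda=1+(1-s)/4$ is a constant greater than one. Both claims follow for sufficiently large $n_0$. ∎

**Corollary 1 (Full rank).** *Theorem 1 also holds with normalized instances in which $A\in\mathbb R^{(n+3)\times n}$ has full column rank, in place of three orthonormal rows.*

*Proof.* Replace $A$ by

$$A_t=\begin{pmatrix}\sqrt{1-t^2}\,A\\ tI\end{pmatrix}$$

and $b$ by $A_tx^*$, keeping $x^*-x^0$ fixed. Then $\|A_t\|=1$. As a function of $x-x^0$, the objective does not depend on $x^0$.

Compute the displacements in the opening and the $N$ stages using the same free sets and the same values of $\beta$ and $\kappa$. They depend continuously on $t$. Adjust $x^0$ so that each removed variable again ends exactly at zero. The point $x^*$ remains nonnegative, because its only zero entries belong to the variables (2.14), which are not adjusted.

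For small $t>0$, the algorithm follows this perturbed plan. Indeed, the fixed sets and the Armijo decisions are determined by finitely many strict inequalities. For EX, Lemma 3 uses only the positivity of the surviving gradients and the strict signs of the two slopes at the breakpoint.

For the remaining iterations, take any sequence $t\to0$ and pass to a subsequence at each step. The strict inequalities in Lemma 8 preserve the fixed set and keep the search on a straight line. The limiting step-size is $\beta^*$ for EX, and is a power of $s$ satisfying (2.15) otherwise. The proof of Lemma 8 applies to every such choice, so ties in the Armijo test are harmless.

Only finitely many iterations are involved. The strict conclusions of Theorem 1 therefore hold for some $t>0$. ∎

### 2.4 Relationship to Other Methods

#### 2.4.1 Gradient Projection

Suppose that Step 4 is omitted, so that $S^k=I$, and take $\delta_k=0$. On a normalized instance, APA always accepts $\beta=1$, because $g^T(x-x(1))\ge\|x-x(1)\|^2$. The method is then exactly gradient projection, and (1.2) gives accuracy $\epsilon$ within $\lceil1/(2\epsilon)\rceil$ iterations. At the accuracy $\epsilon_0$ of Theorem 1, turning on the BFGS update raises the worst-case iteration count from a constant to at least an exponential in $n$.

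#### 2.4.2 Bertsekas' Newton-type Method

The tolerance in [2] guards against short steps caused by free variables that are nearly zero. In our examples, the free variables stay a dimension-independent distance from zero. Neither this tolerance nor a rule that fixes additional variables already at zero changes the run.

The difficulty lies in the eigenvalue bound assumed in [2]. For the matrices produced by BFGS, Lemma 6 shows that this bound can be exponential in $n$ on normalized data.

## 3 Discussion and Future Work

We have shown that, for each of three line searches, the projected quasi-Newton method has no iteration bound polynomial in $n$ and $1/\epsilon$ on normalized NNLS problems.

This is a worst-case statement in exact arithmetic. The instances are finely tuned and contain columns of exponentially small norm, and the full-rank versions are very ill-conditioned. They do not conflict with the experiments in [5]. We have not analyzed the limited minimization rule that [5] offers as an alternative to APA, or methods that invert a principal submatrix of the Hessian approximation.

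### 3.1 Extensions

The zigzag arises because a fixed variable continues to influence the free block of $S$. The same effect prevents superlinear convergence even when $n=2$.

Let $Q=A^TA\succ0$, and suppose that the solution has $x_1>0$, $x_2=0$ and $\partial f/\partial x_2>0$. Start sufficiently close to it with $x_2=0$. By (2.1), after the first update and at every later iteration,

$$S_{11}=\frac1{Q_{11}}+\frac{Q_{12}^2}{Q_{11}^2}.$$

APA then multiplies the error by the same factor in each iteration, and this factor is nonzero for generic $Q$.

### 3.2 Future Work

We do not know a matching upper bound. In particular, we do not know whether the iteration count of EX on normalized instances is bounded by any function of $n$ and $\epsilon$ alone. It would also be useful to know whether a similar lower bound holds when all columns have unit norm, or when $A$ has only two rows.
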